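# The limits of preconditioning in Hilbert scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning reduces the number of iterations needed to regularize an ill-posed equation. We determine how far this reduction can go. Suppose that a linear operator $T$ is accessible only through products with $T$ and $T^*$, that an upper and a lower Hilbert norm estimate for it are known, and that the solution lies in an ellipsoid. Under a compactness condition, and if the two estimates differ at least by a certain absolute factor, we characterize the least worst-case error of randomized methods using $k$ products, up to constants and a logarithmic factor in $k$.

In a Hilbert scale with eigenvalues $\lambda_n\sim n^{1/d}$ there is no logarithmic loss. If $\underline m\|x\|_{-\tilde a}\le\|Tx\|\le\overline m\|x\|_{-a}$ with $\tilde a>a$ and the solution has smoothness $u>0$, order optimal accuracy at noise level $\delta$ costs $\sim\delta^{-\gamma/(\gamma+a+u)}$ products, where $\gamma=\min\{\tilde a-a,d\}$. If $\tilde a=a$ and $\overline m/\underline m$ is large enough, it costs $\sim\log(1/\delta)$. The same numbers suffice, without knowledge of $u$, for nonlinear problems that satisfy corresponding estimates and a tangential cone condition with constant below $1/\sqrt2$ on a bounded convex set.

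## 1 Introduction

We are concerned with the cost of solving an ill-posed equation

$$F(x)=y \tag{1.1}$$

between real separable Hilbert spaces $\mathcal X$ and $\mathcal Y$ from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

Linear operators are denoted by $T$. In large applications, every evaluation of the operator or its adjoint requires the solution of a differential equation. We therefore measure cost by the number of evaluations.

Let $L\ge I$ be selfadjoint, and let $\mathcal X_s$ be the Hilbert scale with norms $\|x\|_s=\|L^sx\|$. Egger and Neubauer [7] showed that for $s<0$ the iteration

$$x_{k+1}=x_k+L^{-2s}F'(x_k)^*(y^\delta-F(x_k)) \tag{1.3}$$

acts as a preconditioned Landweber method. They also replaced the customary norm equivalence by the estimates

$$\underline m\|x\|_{-\tilde a}\le\|Tx\|\le\overline m\|x\|_{-a},\qquad 0<a\le\tilde a,\quad 0<\underline m\le\overline m, \tag{1.4}$$

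of which they need the first only to interpret their source condition. For a source condition of order $u$, their bound on the stopping index falls from $\delta^{-2a/(a+u)}$ at $s=0$ to $\delta^{-a/(a+u)}$ at $s=-a/2$. Below this value (1.3) is no longer defined in $\mathcal X$, and for nonlinear problems their rates require $u\le a+2s$.

Semiiterative and conjugate gradient variants [5, 6] lead to smaller powers of $1/\delta$. For inexact Newton methods in Hilbert scales, again with an upper restriction on $u$, see [12]. Fast nonstationary iterations exist if the preconditioner approximates $T$ with relative error below $1/2$ [4]. None of these results says how many evaluations are necessary.

We answer this question. Suppose that $L$ has eigenvalues $\lambda_n\sim n^{1/d}$, as for Sobolev scales in $d$ dimensions, and that $\|x^\dagger\|_u\le1$. In the worst case over (1.4), the number of evaluations necessary and sufficient for the optimal rate $\delta^{u/(\tilde a+u)}$ is

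$$k_*\sim\delta^{-\frac{\gamma}{\gamma+a+u}},\qquad\gamma:=\min\{\tilde a-a,\,d\}, \tag{1.5}$$

if $\tilde a>a$. It is $k_*\sim\log(1/\delta)$ if $\tilde a=a$ and $\overline m/\underline m$ exceeds an absolute constant (Theorem 2.7). Thus polynomial cost is caused by the gap between the two estimates in (1.4), and the law changes when the gap reaches the dimension. The lower bounds come from a general theorem on preconditioners, stability estimates and smoothness classes that need not commute (Theorem 2.3).

Our methods combine known tools: accelerated gradient steps [1, 18], restarts [16], exact treatment of a coarse space [11], inexact Newton steps [15], and smoothing in the spirit of Nash and Moser. For linear problems with $\tilde a=a$ and known $u$, a logarithmic upper bound is to be expected, because $T^*T+\alpha L^{2u}$ is then spectrally equivalent to a function of $L$. The main new point is that the bounds can be matched from below.

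Nemirovsky [14] proved lower bounds for deterministic methods without preconditioner. For randomized methods and matrices of condition number $K$, the bound $k\gtrsim K\log(1/\epsilon)$ was obtained recently, in dimension at least of order $K^6$ [3] or $k^2$ [17]. The bounds of [2, 19] for linear systems in smaller dimension lose logarithmic factors. These results cannot give (1.5): only about $\lambda^d$ modes exist at frequency $\lambda$, so hard problems of dimension $O(k)$ are needed. We construct them by applying the hidden block argument of [2] to the induced Ginibre ensemble [8].

Section 2 treats linear problems. Section 3 gives an adaptive method for nonlinear problems, and Section 4 contains examples. The random matrix estimate is proved in the appendix.

## 2 Linear Problems

We describe what is known about the problem by three bounded linear operators $P,Q,S$ in $\mathcal X$ and a number $M\ge1$. Throughout, $\dim\mathcal Y\ge\dim\mathcal X\ge1$.

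**Assumption 2.1**

(L1) *$Tx=y$ has a solution $x^\dagger\in\mathcal D:=\{Sv:\|v\|\le1\}$.*

(L2) *$\|Qx\|\le\|Tx\|\le M\|Px\|$ for all $x\in\mathcal X$.*

(L3) *$P$ and $S$ are injective, $PS$ is compact, and $2\|Qx\|\le\|Px\|$ for all $x\in\mathcal X$.*

A *method with $k$ evaluations* knows $P,Q,S,M,\delta$ and $y^\delta$. It successively applies $T$ or $T^*$ to at most $k$ vectors and then returns $\hat x\in\mathcal X$. Each of its decisions is an arbitrary measurable function of the data, the previous answers and a random seed. In particular, it may use any preconditioner built from this information. We set

$$\operatorname{err}(k,\delta):=\inf_{\text{methods}}\ \sup_{T,x^\dagger,y^\delta}\mathbb E\|\hat x-x^\dagger\|,$$

where the supremum is subject to (L1), (L2) and (1.2).

**Definition 2.2** *For $t>0$ let $|v|_t^2:=\|QSv\|^2+t^2\|v\|^2$. Let $\kappa_n(t)$ be the $n$-th largest singular value of $PS:(\mathcal X,|\cdot|_t)\to\mathcal X$, and zero if $n>\dim\mathcal X$. With $\sup\emptyset=0$, put*

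$$\varepsilon_n:=\sup\big\{t\,2^{-n/\kappa_n(t)}:\ t>0,\ \kappa_n(t)\ge1\big\}. \tag{2.1}$$

*For $t\ge0$ let $\omega(t):=\sup\{\|x\|:x\in\mathcal D,\ \|Qx\|\le t\}$.*

The function $\omega$ is the usual modulus of continuity. It is nondecreasing, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Our first result says that a limited budget acts like an additional noise level, given by (2.1).

**Theorem 2.3** *There are absolute constants $c,C,M_0>0$ such that the following holds under Assumption 2.1 for all $k,n\ge1$ and $\delta\ge0$.*

(i) *If $k\ge CMn\log(n+1)$ and $\delta+\varepsilon_n>0$, then $\operatorname{err}(k,\delta)\le3\,\omega(\delta+\varepsilon_n)$. This bound is achieved by a deterministic method.*

(ii) *If $M\ge M_0$, then $\operatorname{err}(k,\delta)\ge c\,\omega(\delta+\varepsilon_{22k})$.*

If $M>M_0$, the factor $M/M_0$ can be moved into $P$, after which all constants are absolute. We do not remove the logarithm in (i) in this generality.

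For the upper bound we need an inner iteration.

**Lemma 2.4** *Let $A:\mathcal X\to\mathcal Y$ be linear with $\|Ax\|\le M\|Px\|$, let $b\in\mathcal Y$, and let $\mathcal D\subset\mathcal X$ be any nonempty closed bounded convex set. For a finite-dimensional subspace $V$ put $\|x\|_V:=M\operatorname{dist}(Px,PV)$. After a preparation with at most $2\dim V$ evaluations of $A$ and $A^*$, one can compute from any $z_0\in\mathcal X$, with $2k$ further evaluations, an element $x_k\in\mathcal D$ such that*

$$\|Ax_k-b\|\le\|Az-b\|+\tfrac2k\|z-z_0\|_V\qquad\text{for all }z\in\mathcal D. \tag{2.2}$$

**Proof** Let $\Pi$ be the orthogonal projector onto $AV$. We apply $A$ to a basis of $V$ and $A^*$ to a basis of $AV$. This determines $\Pi$ and $\Pi A$. Split $\Phi(x):=\frac12\|Ax-b\|^2$ into

$$\phi(x):=\tfrac12\|(I-\Pi)(Ax-b)\|^2,\qquad\psi(x):=\tfrac12\|\Pi(Ax-b)\|^2 .$$

Then $\psi$ is known, a gradient of $\phi$ costs two evaluations, and

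$$\|(I-\Pi)Ax\|=\min_{v\in V}\|A(x-v)\|\le\|x\|_V .$$

We use the scheme of [1, 18] with this Hilbert seminorm. Let $x_0=z_0$ and $\theta_0=1$, and define $\theta_{i+1}\in(0,1)$ by $(1-\theta_{i+1})\theta_{i+1}^{-2}=\theta_i^{-2}$. Then $\theta_i\le2/(i+2)$. Let $\ell_i$ be the affine tangent of $\phi$ at $w_i:=(1-\theta_i)x_i+\theta_iz_i$, and set

$$z_{i+1}\in\operatorname*{argmin}_{z\in\mathcal D}\Big\{\ell_i(z)+\psi(z)+\tfrac{\theta_i}2\|z-z_i\|_V^2\Big\},\qquad x_{i+1}:=(1-\theta_i)x_i+\theta_iz_{i+1}. \tag{2.3}$$

Minimizers exist by weak compactness, and we take the one of least norm. Clearly $x_i\in\mathcal D$ for $i\ge1$. We have $\ell_i\le\phi\le\ell_i+\frac12\|\cdot-w_i\|_V^2$ and $x_{i+1}-w_i=\theta_i(z_{i+1}-z_i)$. Convexity and the optimality of $z_{i+1}$ therefore give

$$\begin{aligned}\Phi(x_{i+1})&\le(1-\theta_i)\Phi(x_i)+\theta_i\Big[(\ell_i+\psi)(z_{i+1})+\tfrac{\theta_i}2\|z_{i+1}-z_i\|_V^2\Big]\\&\le(1-\theta_i)\Phi(x_i)+\theta_i\Phi(z)+\tfrac{\theta_i^2}2\big(\|z-z_i\|_V^2-\|z-z_{i+1}\|_V^2\big).\end{aligned}$$

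Subtract $\Phi(z)$, divide by $\theta_i^2$ and sum. This yields $\Phi(x_k)\le\Phi(z)+\frac12\theta_{k-1}^2\|z-z_0\|_V^2$, which implies (2.2). ∎

**Remark 2.5** For $P=L^{-a}$ and $V=\{0\}$, the first part of (2.3) is a step of the form (1.3) with $s=-a$, followed by the projection onto $\mathcal D$ in the norm of $\mathcal X_{-a}$. The projection keeps the iterates in $\mathcal X$, so the barrier $s=-a/2$ does not arise. If $\mathcal D$ is a ball in $\mathcal X$, the step requires only resolvents $(L^{-2a}+\alpha I)^{-1}$ and a scalar equation for $\alpha$.

**Proof of Theorem 2.3 (i)** Put $\varepsilon:=\delta+\varepsilon_n$, $t_j:=2^j\varepsilon$ and $J:=n+1$. If $j\ge1$ and $\kappa_n(t_j)\ge1$, then (2.1) forces $\kappa_n(t_j)\le n/j$. Hence

$$\kappa_n(t_j)\le J/j\quad(1\le j\le J),\qquad\kappa_n(t_J)<1 .$$

Let $U_j$ be spanned by the first $n-1$ right singular vectors in Definition 2.2 for $t=t_j$. Then

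$$\operatorname{dist}(PSv,PSU_j)\le\kappa_n(t_j)|v|_{t_j}\qquad\text{for all }v\in\mathcal X .$$

On the $|\cdot|_{t_J}$-orthogonal complement of $U_J$, condition (L3) gives $\|PSv\|^2\le\frac14\|PSv\|^2+t_J^2\|v\|^2$. So the $n$-th ordinary singular value of $PS$ is at most $2t_J$. Thus there is a space $U_0$ of dimension less than $n$ with $\operatorname{dist}(PSv,PSU_0)\le2t_J\|v\|$ for all $v$.

Let $V$ be the sum of $SU_0$ and of the spaces $SU_i$, where $i$ runs through the powers $1,2,4,\dots$ not exceeding $J$. We apply Lemma 2.4 repeatedly with this $V$ and with $A=T$, $b=y^\delta$, $z=x^\dagger$.

Since $\|x^\dagger\|_V\le2Mt_J$, a run of $\lceil8M\rceil$ steps from $z_0=0$ produces an element of $\mathcal D$ with residual at most $\delta+t_J/2\le t_J$.

Now let $x\in\mathcal D$ satisfy $\|Tx-y^\delta\|\le t_j$, where $2\le j\le J$. Then $x^\dagger-x=Sv$ with $\|v\|\le2$ and $\|QSv\|\le2t_j$. With the power of two $i\in(j/2,j]$ we get

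$$\|x^\dagger-x\|_V\le M\frac Ji\sqrt8\,t_j\le6M\frac Jj\,t_j .$$

A restart from $z_0=x$ with $\lceil48MJ/j\rceil$ steps reduces the residual to at most $\delta+t_j/4\le t_{j-1}$.

Altogether, $O(Mn\log(n+1))$ evaluations lead to $\hat x\in\mathcal D$ with residual at most $2\varepsilon$. The element $(\hat x-x^\dagger)/3$ lies in $\mathcal D$, and its image under $Q$ has norm at most $\varepsilon$. Hence $\|\hat x-x^\dagger\|\le3\omega(\varepsilon)$. ∎

For the lower bound, let $\mathcal G(m,p)$ be the distribution on $\mathbb R^{m\times m}$ with density proportional to

$$|\det Z|^p\exp\big(-\tfrac12\operatorname{tr}Z^TZ\big).$$

This is the real induced Ginibre ensemble [8]. We write $|\cdot|$ for the Euclidean norm. Part (b) below says that even a method that is told an entry of $A^{-1}$ to high accuracy cannot improve on that accuracy.

**Proposition 2.6** *Let $N\ge20$ and $p\ge2$ be integers, $Z\sim\mathcal G(N,p)$, $A:=Z/\sqrt N$, and let $f\in\mathbb R^N$ be a fixed unit vector.*

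(a) *We have*

$$\mathbb E\|A\|\le1+\sqrt{1+p/N},\qquad\mathbb E\|A^{-1}\|\le\frac{3\sqrt{N(N+p)}}p,\qquad\mathbb E|A^{-1}f|^2=\mathbb E|A^{-T}f|^2=\frac N{p-1}.$$

(b) *Let $0<\beta\le1$, and let $\xi$ be uniform on $[-1,1]$ and independent of $A$. Suppose that a randomized procedure receives $h:=\beta\xi-f^TA^{-1}f$, forms $k\le N/2$ adaptively chosen products with $A$ or $A^T$, and returns $\hat\xi$. Then*

$$\mathbb P\big(|\hat\xi-\xi|\le\tfrac18\big)\le\tfrac18+\tfrac1{100}+6\beta(p+1)\exp\Big(\frac{4k(p+6)}N\Big). \tag{2.4}$$

The proof is deferred to the appendix.

**Proof of Theorem 2.3 (ii)** We regard $\mathcal X$ as a subspace of $\mathcal Y$. For $T=Q$ and $y^\delta=0$, both $x$ and $-x$ are possible solutions whenever $x\in\mathcal D$ and $\|Qx\|\le\delta$. Hence $\operatorname{err}(k,\delta)\ge\omega(\delta)$. It remains to bound $\operatorname{err}(k,\delta)$ from below by a multiple of $\omega(\varepsilon_n)$, where $n:=22k$ and $\varepsilon_n>0$. We couple a block that is hard to invert to the least stable direction.

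*Choice of subspaces.* Take $t$ with $\kappa_n(t)\ge1$ and $t2^{-n/\kappa_n(t)}\ge\varepsilon_n/2$. Put

$$\kappa:=\min\{\kappa_n(t),n\},\qquad\varepsilon:=10^{-3}\,t\,2^{-n/\kappa}\ge\varepsilon_n/4000 .$$

By Definition 2.2 there is an $n$-dimensional subspace $V\subset\mathcal R(S)$ with

$$\kappa\|Qz\|\le\|Pz\|,\qquad\kappa t\|S^{-1}z\|\le\|Pz\|\qquad(z\in V). \tag{2.5}$$

Choose $x_*\in\mathcal D$ with $\|Qx_*\|\le\varepsilon$ and $\|x_*\|\ge\omega(\varepsilon)/2>0$. Set $\beta:=\min\{\varepsilon,\|Px_*\|\}/t$, so that $\|Qx_*\|\le\beta t\le\|Px_*\|$.

Let $V_0\subset V$ have dimension $N:=n-2$ and be orthogonal to $x_*$ with respect to both $\langle\cdot,\cdot\rangle$ and $\langle P\cdot,P\cdot\rangle$. We identify $V_0$ with $\mathbb R^N$ so that $|z|=\|Pz\|$. Every $x\in\mathcal X$ has a decomposition

$$x=\zeta x_*+z+x',\qquad\zeta\in\mathbb R,\quad z\in V_0,$$

where $Px'$ lies in the orthogonal complement $\mathcal X'$ of $P(\mathbb Rx_*+V_0)$.

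*The random problem.* Let $A,f,\xi$ be as in Proposition 2.6 with $p:=\lceil N/\kappa\rceil+1$. Define

$$T_0x:=\big(\beta t\zeta-\kappa^{-1/2}f^Tz,\ Az,\ Px'\big)\in\mathbb R\times\mathbb R^N\times\mathcal X'\cong\mathcal X,$$

$$T:=202\,T_0,\qquad x^\dagger:=\tfrac1{101}(\xi x_*+z^\dagger),\qquad z^\dagger:=t\sqrt\kappa\,A^{-1}f .$$

Since $N/\kappa+1\le p\le N+1$, the expectations in Proposition 2.6 (a) are at most $3$, $6\kappa$ and $\kappa$. By Markov's inequality, with probability at least $0.9$,

$$\|A\|\le100,\qquad\|A^{-1}\|\le100\kappa,\qquad|A^{-1}f|,\ |A^{-T}f|\le100\sqrt\kappa . \tag{2.6}$$

On this event, both $\kappa^{-1/2}|f^Tz|$ and $|z|/\kappa$ are at most $100|Az|$. With (2.5) and (L3) it follows that

$$\|Qx\|\le\beta t|\zeta|+|z|/\kappa+\|Px'\|\le202\|T_0x\|,$$

$$\|T_0x\|\le\beta t|\zeta|+101|z|+\|Px'\|\le103\|Px\| .$$

Moreover $\|S^{-1}z^\dagger\|\le|z^\dagger|/(\kappa t)\le100$, so $x^\dagger\in\mathcal D$. Thus (2.6) implies (L1) and (L2) with $M_0:=202\cdot103$.

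*The error.* We give the method the exact data $Tx^\dagger=2t\,(h,\sqrt\kappa f,0)$, which contain no information other than $h$. An evaluation of $T$ or $T^*$ can be simulated by one product with $A$ or $A^T$. So (2.4) applies to

$$\hat\xi:=101\langle\hat x,x_*\rangle/\|x_*\|^2 .$$

With $r:=n/\kappa\ge1$ we have $p\le r+2$, $N\ge20k$ and $\beta\le10^{-3}2^{-r}$. The last term in (2.4) is therefore at most

$$6\cdot10^{-3}\,2^{-r}(r+3)\exp\big((r+8)/5\big)<0.1 .$$

Hence, with probability at least $1/2$, both (2.6) and $|\hat\xi-\xi|>1/8$ hold. Since $z^\dagger\perp x_*$, we then have $\|\hat x-x^\dagger\|\ge\|x_*\|/808$. By Fubini's theorem, there is an admissible problem on which the expected error is at least $\omega(\varepsilon)/3232$. Finally, $\omega(\varepsilon)\ge\omega(\varepsilon_n)/4000$. ∎

We now turn to Hilbert scales. From here on, $L$ has an orthonormal basis of eigenvectors with eigenvalues

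$$1\le\lambda_1\le\lambda_2\le\dots,\qquad\lambda_n\sim n^{1/d},\quad d>0. \tag{2.7}$$

**Theorem 2.7** *Let (2.7) hold and let $u>0$. Let $\operatorname{err}(k,\delta)$ refer to all operators with (1.4) and all solutions with $\|x^\dagger\|_u\le1$. The following estimates hold with constants independent of $k\ge1$ and $\delta\in[0,1]$.*

(i) *If $\tilde a>a$ and $\gamma=\min\{\tilde a-a,d\}$, then*

$$\operatorname{err}(k,\delta)\sim\Big(\delta+k^{-1-\frac{a+u}\gamma}\Big)^{\frac u{\tilde a+u}}. \tag{2.8}$$

(ii) *If $\tilde a=a$ and $\overline m\ge2M_0\underline m$, then for some $c,C>0$*

$$c\big(\delta+e^{-Ck}\big)^{\frac u{a+u}}\le\operatorname{err}(k,\delta)\le C\big(\delta+e^{-ck}\big)^{\frac u{a+u}}. \tag{2.9}$$

**Proof** For the lower bounds take $M=M_0$, $P=\overline mM_0^{-1}L^{-a}$, $Q=\underline mL^{-\tilde a}$ and $S=L^{-u}$. In case (ii), (L3) holds. In case (i) it holds after finitely many eigenvectors are discarded. This is allowed, since we may consider only solutions orthogonal to these eigenvectors and operators that split into $Q$ on their span and an operator on its complement.

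The interpolation inequality and a test with an eigenvector for $\lambda_i\sim t^{-1/(\tilde a+u)}$ show that $\omega(t)\sim t^{u/(\tilde a+u)}$ for bounded $t$. The singular values in Definition 2.2 are, up to order,

$$\overline mM_0^{-1}\big(\underline m^2\lambda_i^{-2(\tilde a-a)}+t^2\lambda_i^{2(a+u)}\big)^{-1/2}. \tag{2.10}$$

In case (i) let $t=n^{-1-(a+u)/\gamma}$, and consider the $n$ indices following $\lceil n^{d/\gamma}\rceil$. Since $\gamma\le d$, they satisfy $\lambda_i\sim n^{1/\gamma}$. Since $\gamma\le\tilde a-a$, both terms in the bracket of (2.10) are $O(n^{-2})$. Thus $\kappa_n(t)\gtrsim n$, and $\varepsilon_n\gtrsim t$ for large $n$.

In case (ii) let $t=\underline m\lambda_n^{-a-u}$. Then (2.10) is at least one for $i\le n$, so $\varepsilon_n\ge t2^{-n}$.

Theorem 2.3 (ii) and the monotonicity of $\operatorname{err}$ in $k$ give both lower bounds.

For the upper bounds we apply Theorem 3.3 below, whose proof does not use the present theorem. Take $F=T$, $\eta=0$, $x_0=0$, and the unit ball of $\mathcal X$ as $\mathcal D$. In case (i) use the noise level $\delta+Kk^{-1-(a+u)/\gamma}$ with a large constant $K$. In case (ii) use $\delta+e^{-ck}$ with a small $c$. By (3.4), at most $k$ evaluations are made once $k$ exceeds a constant. For smaller $k$ return zero. ∎

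**Remark 2.8** Balancing the two terms in (2.8) gives (1.5). If $\tilde a-a>d$, this number has larger order than the number $\delta^{-d/(\tilde a+u)}$ of coefficients needed to represent $x^\dagger$ to optimal accuracy. Some condition on $\overline m/\underline m$ is necessary in (ii): if $\overline m=\underline m$, then $T^*T$ is known and a single evaluation of $T^*$ suffices. All lower bounds concern the worst case over the class. A particular operator may have further structure that permits faster methods.

## 3 Nonlinear Problems

We now attain (1.5) by a method that is stopped by the discrepancy principle and uses neither $u$ nor $\|x^\dagger-x_0\|_u$. Let (2.7) hold, let $\mathcal D\subset\mathcal X$ be a known closed bounded convex set, and let $x_0\in\mathcal D$. Each value $F(x)$, $F'(x)h$ or $F'(x)^*w$ counts as one evaluation.

**Assumption 3.1**

(N1) *$F$ maps $\mathcal D$ into $\mathcal Y$, and for each $x\in\mathcal D$ there is a linear operator $F'(x)$ with $\|F'(x)h\|\le\overline m\|h\|_{-a}$ for all $h\in\mathcal X$.*

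(N2) *For some $0\le\eta<1/\sqrt2$ and all $x,z\in\mathcal D$,*

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\| .$$

(N3) *$F(x)=y$ has a solution $x^\dagger\in\mathcal D$, and $\underline m\|x-x^\dagger\|_{-\tilde a}\le\|F(x)-y\|$ for all $x\in\mathcal D$.*

(N4) *$\rho:=\|x^\dagger-x_0\|_u<\infty$ for some $u>0$.*

**Remark 3.2** Condition (N2) is the tangential cone condition of [10]. Suppose that $F$ is continuously differentiable, that $T=F'(x^\dagger)$ satisfies (1.4), and that

$$\|(F'(x)-T)h\|\le\tfrac14\|Th\|\qquad(x\in\mathcal D,\ h\in\mathcal X). \tag{3.1}$$

Integration along segments gives (N1)–(N3) with $\eta=2/3$ and the constants $\frac54\overline m$ and $\frac34\underline m$. On small balls, (3.1) follows from the range invariance condition of [10]. If $\tilde a=a$, it also follows from condition (N6) of [7] with $b=a$. We do not treat the case $b<a$ of that condition.

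Fix

$$\eta<\vartheta<\sqrt{1-\eta^2},\qquad\tau>\frac{1+\eta}{\vartheta-\eta},\qquad\sigma:=\sqrt{1-\vartheta^2}-\eta>0,\qquad\mu:=\tfrac12\sigma(1-\eta)^2 .$$

Let $E_n$ be the orthogonal projector onto the first $n$ eigenvectors of $L$. For $j=0,1,\dots$ compute $r_j:=y^\delta-F(x_j)$ and proceed as follows.

1. *Smoothing.* Let $\nu\ge0$ be the smallest integer with $\underline m\|(I-E_\nu)(x_j-x_0)\|_{-\tilde a}\le2(\|r_j\|+\delta)$. Put $\bar x_j:=x_0+E_\nu(x_j-x_0)$. If $\|r_j\|\le\tau\delta$, stop and return $\hat x:=\bar x_j$.

2. *Inner iteration.* For $n=1,2,4,\dots$ run $n$ steps of Lemma 2.4 with
$$A=F'(x_j),\quad b=r_j+Ax_j,\quad P=L^{-a},\quad M=\overline m,\quad V=\mathcal R(E_n),\quad z_0=\bar x_j .$$
Accept the first result $z\in\mathcal D$ for which
$$\|r_j-F'(x_j)(z-x_j)\|\le\vartheta\|r_j\|. \tag{3.2}$$

3. *Update.* Put $x_{j+1}:=x_j+\mu(z-x_j)\in\mathcal D$.

Two sequences are kept because smoothing can increase the residual when $\tilde a>a$. We linearize at $x_j$, which has a small residual, and start the inner iteration at $\bar x_j$, which has a small error.

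**Theorem 3.3** *Let (2.7) and Assumption 3.1 hold, let $\delta>0$, and let $\gamma=\min\{\tilde a-a,d\}$. The method terminates, and*

$$\|\hat x-x^\dagger\|_s\le C\rho^{\frac{\tilde a+s}{\tilde a+u}}\,\delta^{\frac{u-s}{\tilde a+u}}\qquad(-\tilde a\le s\le u). \tag{3.3}$$

*The total number of evaluations is at most*

$$C\log(2+\rho/\delta)\quad\text{if }\tilde a=a,\qquad C(1+\rho/\delta)^{\frac\gamma{\gamma+a+u}}\quad\text{if }\tilde a>a. \tag{3.4}$$

*Here $C$ depends only on $L,a,\tilde a,u,\underline m,\overline m,\eta,\vartheta$ and $\tau$.*

**Proof** *The smoothing step.* Put $w:=x^\dagger-x_0$, $w_j:=x_j-x_0$ and $\epsilon:=(\|r_j\|+\delta)/\underline m$. By (N3), $\|w_j-w\|_{-\tilde a}\le\epsilon$. Hence $\|\bar x_j-x^\dagger\|_{-\tilde a}\le3\epsilon$. If $\nu\ge1$, its minimality gives

$$2\epsilon<\|(I-E_{\nu-1})w_j\|_{-\tilde a}\le\epsilon+\lambda_\nu^{-\tilde a-u}\rho,$$

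so that $\|E_\nu(w_j-w)\|_u\le\lambda_\nu^{\tilde a+u}\epsilon\le\rho$. For any $\nu\ge0$ it follows that

$$\|\bar x_j-x^\dagger\|_u\le\|E_\nu(w_j-w)\|_u+\|(I-E_\nu)w\|_u\le2\rho .$$

By interpolation,

$$\|\bar x_j-x^\dagger\|_s\le3\rho^{\frac{\tilde a+s}{\tilde a+u}}\epsilon^{\frac{u-s}{\tilde a+u}}\qquad(-\tilde a\le s\le u). \tag{3.5}$$

At termination this is (3.3).

*The inner iteration.* Let $t:=\|r_j\|>\tau\delta$. By (N2),

$$\|Ax^\dagger-b\|\le\eta t+(1+\eta)\delta\le\vartheta_0t,\qquad\vartheta_0:=\eta+\frac{1+\eta}\tau<\vartheta .$$

Since $\epsilon\le2t/\underline m$, estimate (3.5) with $s=-a$ and with $s=u$ yields

$$\|x^\dagger-\bar x_j\|_V=\overline m\|(I-E_n)(x^\dagger-\bar x_j)\|_{-a}\le C\min\Big\{t\,(\rho/t)^{\frac{\tilde a-a}{\tilde a+u}},\ \rho\,n^{-\frac{a+u}d}\Big\}.$$

By (2.2), the test (3.2) is passed as soon as $\frac2n\|x^\dagger-\bar x_j\|_V\le(\vartheta-\vartheta_0)t$. Each of the conditions

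$$n\ge C(\rho/t)^{\frac{\tilde a-a}{\tilde a+u}},\qquad n\ge C(\rho/t)^{\frac d{d+a+u}}$$

is sufficient for this. One of the two exponents equals $\gamma/(\gamma+a+u)$. A trial with parameter $n$ costs $O(n)$ evaluations, and $n$ doubles. So step $j$ costs at most

$$C\big(1+(\rho/\|r_j\|)^{\frac\gamma{\gamma+a+u}}\big). \tag{3.6}$$

*The outer iteration.* Write $r=r_j$, $g:=F'(x_j)(z-x_j)$ and $q:=F(x_{j+1})-F(x_j)$. By (3.2) we have $(1-\vartheta)\|r\|\le\|g\|\le2\|r\|$ and

$$2\langle r,g\rangle\ge(1-\vartheta^2)\|r\|^2+\|g\|^2\ge2\sqrt{1-\vartheta^2}\,\|r\|\|g\| .$$

Condition (N2) reads $\|q-\mu g\|\le\eta\|q\|$. After completing the square, this becomes

$$\Big\|q-\frac{\mu g}{1-\eta^2}\Big\|\le\frac{\eta\mu\|g\|}{1-\eta^2}.$$

Consequently $\langle r,q\rangle\ge\mu\sigma\|r\|\|g\|$. Also, by the choice of $\mu$,

$$\|q\|^2\le\mu^2\|g\|^2/(1-\eta)^2\le\mu\sigma\|r\|\|g\| .$$

Therefore

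$$\|r_{j+1}\|^2=\|r-q\|^2\le\big(1-\mu\sigma(1-\vartheta)\big)\|r_j\|^2 .$$

By (N1) and (N2), $\|r_0\|\le\delta+\overline m\rho/(1-\eta)$. Thus the method stops after $O(\log(2+\rho/\delta))$ steps. Before termination the residuals exceed $\tau\delta$ and decrease geometrically. Summing (3.6) gives (3.4). ∎

**Remark 3.4** There is no upper restriction on $u$ and no smallness condition on $\rho$. The linear problems of Theorem 2.7 satisfy Assumption 3.1, so neither order in (3.4) can be improved under this assumption.

## 4 Examples

The first three examples are based on problems from [7]. We count evaluations only. The work for the convex subproblems (2.3), which need no further access to the operator, is not included, and we report no numerical tests.

**Example 4.1** *A degenerate integral operator.* On $L^2[0,1]$ let $L^2=-d^2/dt^2$ with Dirichlet conditions, and let $(Tx)(t)=t^{1/2}(L^{-2}x)(t)$. By [7, Example 4.1], (1.4) holds with $a=2$ and $\tilde a=5/2$. Here $d=1$ and $\gamma=1/2$. Let $\mathcal D$ be any ball around $x_0=0$ that contains $x^\dagger\in\mathcal X_u$. Theorem 3.3 gives the error $O(\delta^{2u/(2u+5)})$ after $O(\delta^{-1/(2u+5)})$ evaluations. This is the tenth root of the bound $O(\delta^{-10/(2u+5)})$ for ordinary Landweber iteration, which is available for $u\le5/2$.

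**Example 4.2** *Exponentially ill-posed problems.* With the same $L$, let $S=L^{-u}$, $Q=\frac12\exp(-2L^2)$, $M=M_0$ and $\delta=0$. This is the type of stability found in backward heat conduction, and $\omega(t)\sim|\log t|^{-u/2}$ as $t\to0$.

Suppose that only a polynomial upper bound $P=C_aL^{-a}$ is known, with $C_a$ so large that (L3) holds. The computation after (2.10), with $\gamma=1$, gives $\varepsilon_n\gtrsim n^{-1-a-u}$. Hence $\operatorname{err}(k,0)\gtrsim(\log k)^{-u/2}$ as $k\to\infty$, however large $a$ is.

If instead $P=\exp(-L^2)$, then $\kappa_n(t)\ge1$ implies $t\le\exp(-\lambda_n^2)$. So $0<\varepsilon_n\le\exp(-\pi^2n^2)$, and $O(n\log n)$ evaluations give the error $O(n^{-u})$.

**Example 4.3** *Parameter identification.* Let $\Omega$ be a smooth bounded domain of dimension at most three. Let $F(c)=v\in L^2(\Omega)$, where $-\Delta v+cv=f\in L^2(\Omega)$ with Dirichlet data in $H^{3/2}(\partial\Omega)$. Assume that $0\le c^\dagger\in L^2(\Omega)$ and that $F(c^\dagger)$ has a positive lower bound. Take $L^2=I-\Delta$ on $H^2\cap H^1_0$.

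Then $F'(c^\dagger)^*$ is an isomorphism from $L^2(\Omega)$ onto $\mathcal X_2$, so (1.4) holds with $a=\tilde a=2$. The range invariance condition holds near $c^\dagger$ (see [10] and [7, Example 4.4]). Thus (3.1) is valid on every sufficiently small closed ball $\mathcal D\subset L^2(\Omega)$ containing $c^\dagger$. If $c_0\in\mathcal D$ and $c^\dagger-c_0\in\mathcal X_u$ for any $u>0$, we obtain the error $O(\delta^{u/(u+2)})$ from $O(\log(1/\delta))$ evaluations. For (1.3) with $s=-1$, the theory of [7] gives no rate in $L^2(\Omega)$, and the stopping indices observed there grow like $\delta^{-0.86}$.

**Example 4.4** *Linear systems.* Let $\mathcal X=\mathcal Y=\mathbb R^N$, $P=S=I$, $M=M_0$ and $Q=I/K$ with $K\ge2$. The class consists of all matrices with singular values in $[1/K,M_0]$, and $\omega(t)=\min\{1,Kt\}$. Taking $t=1/K$ in (2.1), we find

$$\operatorname{err}(k,0)\ge c\,2^{-32k/K}\qquad(1\le k\le N/22).$$

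For $\epsilon$ below an absolute constant, an expected error $\epsilon$ therefore requires $\gtrsim\min\{N,K\log(1/\epsilon)\}$ products. Reading the matrix, or Chebyshev iteration on the normal equations, shows that this order is sharp for all $N$, $K$ and such $\epsilon$. The bounds in [3, 17] need much larger dimensions. On the other hand, they concern the relative residual and hold already for symmetric matrices.

## Appendix

**Proof of Proposition 2.6** The law $\mathcal G(m,p)$ is invariant under transposition and under multiplication by orthogonal matrices from either side. For $p=0$, the matrix $ZZ^T$ is Wishart with $m$ degrees of freedom. The factor $\det(ZZ^T)^{p/2}$ changes this into the Wishart law with $m+p$ degrees of freedom. So $ZZ^T$ is distributed like $GG^T$, where $G$ is an $m\times(m+p)$ standard Gaussian matrix.

We use two known facts. For $m,p\ge2$ one has $\mathbb E\|G\|\le\sqrt m+\sqrt{m+p}$ and $\mathbb E\|G^\dagger\|\le e\sqrt{m+p}/p$ [9, Propositions 10.1 and 10.2]. For fixed $x\ne0$, the quotient $|x|^2/x^T(GG^T)^{-1}x$ is $\chi^2_{p+1}$-distributed [13, Theorem 3.2.12]. Together with rotational invariance, the second fact shows that

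$$Z^{-1}x\ \text{ is distributed like }\ |x|\,\Theta/\chi. \tag{A.1}$$

Here $\Theta$ is uniform on the unit sphere of $\mathbb R^m$, and $\chi^2\sim\chi^2_{p+1}$ is independent of $\Theta$. Since $\mathbb E\chi^{-2}=1/(p-1)$, part (a) follows. For $q:=f^TA^{-1}f$ we also get $\mathbb Eq^2=1/(p-1)\le1$.

For part (b) we fix the random seed. In Steps 1–3 we consider a deterministic procedure that forms $k$ products and has no other information on $Z$. The observation $h$ enters in Step 4.

*Step 1: The hidden block.* We construct increasing $\sigma$-algebras $\mathcal F_i$ that contain the first $i$ answers, and representations

$$Z=Y_i+W_iZ_iV_i^T,\qquad f^TZ^{-1}f=q_i+g_i^TZ_i^{-1}f_i .$$

Here $m:=N-i$, the matrices $V_i,W_i\in\mathbb R^{N\times m}$ have orthonormal columns, and $Y_i,V_i,W_i,q_i,g_i,f_i$ are $\mathcal F_i$-measurable. Conditionally on $\mathcal F_i$, the matrix $Z_i$ has law $\mathcal G(m,p)$. We start with $Z_0=Z$ and $g_0=f_0=f$.

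Suppose that the next product is $Zx$. Choose a unit vector $v$ whose span contains $V_i^Tx$, and write $Z_iv=\alpha w$ with $\alpha>0$ and $|w|=1$. Let $O_v,O_w$ be orthogonal matrices that have first columns $v,w$ and depend measurably on them. Then

$$O_w^TZ_iO_v=\begin{pmatrix}\alpha&b^T\\0&Z_{i+1}\end{pmatrix}.$$

Under the Gaussian law $\mathcal G(m,0)$, the variables $w,\alpha,b,Z_{i+1}$ are independent, $w$ is uniform on the sphere, $\alpha^2\sim\chi_m^2$, and $b$ and $Z_{i+1}$ are standard Gaussian. The weight $|\det Z_i|^p=\alpha^p|\det Z_{i+1}|^p$ factorizes. Hence under $\mathcal G(m,p)$ they remain independent, the laws of $w$ and $b$ are unchanged, and

$$\alpha^2\sim\chi^2_{m+p},\qquad Z_{i+1}\sim\mathcal G(m-1,p).$$

Let $\mathcal F_{i+1}$ be generated by $\mathcal F_i$ and $(w,\alpha,b)$. Let $V_{i+1}$ and $W_{i+1}$ consist of the last $m-1$ columns of $V_iO_v$ and $W_iO_w$. This gives the first representation. Since $V_{i+1}^Tx=0$, the answer $Zx$ is $\mathcal F_{i+1}$-measurable.

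Write $O_v^Tg_i=(g',g'')$ and $O_w^Tf_i=(f',f'')$ with $g',f'\in\mathbb R$. Inverting the triangular matrix gives the second representation with

$$q_{i+1}=q_i+g'f'/\alpha,\qquad g_{i+1}=g''-g'b/\alpha,\qquad f_{i+1}=f'' . \tag{A.2}$$

A product with $Z^T$ is treated in the same way after transposition, which exchanges the roles of $g_i$ and $f_i$.

*Step 2: The vectors $g_i$ and $f_i$ shrink slowly.* We condition on $\mathcal F_i$. In (A.2), $f_{i+1}$ depends only on $w$ and $g_{i+1}$ only on $(\alpha,b)$, so they are independent. The ratio $|f_{i+1}|^2/|f_i|^2$ has the beta distribution with parameters $\frac{m-1}2$ and $\frac12$. Thus

$$\mathbb E|f_{i+1}|^{-2}=\frac{m-2}{m-3}\,|f_i|^{-2}.$$

Next, for a Gaussian vector $X\sim\mathcal N(x,I_\nu)$ with $\nu\ge5$,

$$\mathbb E|X|^{-2}\le(\nu-4+|x|^2)^{-1}. \tag{A.3}$$

Indeed, $|X|^2$ is $\chi^2_{\nu+2K}$-distributed with a Poisson variable $K$ of mean $|x|^2/2$. So the left side of (A.3) equals $\mathbb E(\nu-2+2K)^{-1}$, and a shift of the Poisson sum gives

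$$|x|^2\,\mathbb E\frac1{\nu-2+2K}=\mathbb E\frac{2K}{\nu-4+2K}\le1-(\nu-4)\,\mathbb E\frac1{\nu-2+2K}.$$

We apply (A.3) with $\nu=m-1$ for fixed $\alpha$, and then Jensen's inequality for a concave function of $\alpha^2$. The result, which is trivial if $g'=0$, is

$$\mathbb E|g_{i+1}|^{-2}\le\mathbb E\frac{\alpha^2}{(m-5)g'^2+\alpha^2|g''|^2}\le\frac{m+p}{m-5}\,|g_i|^{-2}.$$

The product of the two factors is at most $\exp\frac{p+6}{m-5}$. Since $m\ge N/2\ge10$, we have $m-5\ge N/4$. Iterating, we obtain

$$\mathbb E\big(|g_k||f_k|\big)^{-2}\le\exp\big(4k(p+6)/N\big). \tag{A.4}$$

*Step 3: The conditional density of $q$.* Let $m=N-k\ge10$. The first coordinate $\Theta_1$ has the density $c_m(1-s^2)_+^{(m-3)/2}$ with $c_m\le\sqrt{m/2\pi}$. Its derivative is bounded in absolute value by

$$c_m(m-3)\sup_s|s|e^{-(m-5)s^2/2}\le m .$$

By (A.1), conditionally on $\mathcal F_k$, the variable $q$ is a constant plus $\sqrt N|g_k||f_k|\Theta_1/\chi$ in distribution. Since $\mathbb E\chi^2=p+1$ and $m\le N$, its conditional density $\pi$ has a Lipschitz constant

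$$\Lambda\le(p+1)\big(|g_k||f_k|\big)^{-2}. \tag{A.5}$$

*Step 4: The observation $h$.* Put $I_h:=[-h-\beta,-h+\beta]$. With respect to the product of $\mathcal G(N,p)$ and Lebesgue measure, the pair $(Z,h)$ has the density $(2\beta)^{-1}\mathbf 1\{q\in I_h\}$. Moreover $\xi=(h+q)/\beta$.

Fix $h\in\mathbb R$ and run the procedure with this input on $Z\sim\mathcal G(N,p)$. Steps 1–3 apply to this run. The conditions $q\in I_h$ and $|\hat\xi-\xi|\le\frac18$ confine $q$ to an $\mathcal F_k$-measurable interval $I_h'\subset I_h$ of length at most $\beta/4$. The maximum of $\pi$ on $I_h$ exceeds its mean over $I_h$ by at most $2\beta\Lambda$. Hence

$$\int_{I_h'}\pi\le\frac18\int_{I_h}\pi+\frac{\beta^2}2\Lambda .$$

Take expectations, integrate over $|h|\le11$ and divide by $2\beta$. With (A.4) and (A.5) we arrive at

$$\mathbb P\big(|\hat\xi-\xi|\le\tfrac18,\ |h|\le11\big)\le\tfrac18+\tfrac{11}2\,\beta(p+1)\exp\big(4k(p+6)/N\big).$$

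Finally, $\mathbb P(|h|>11)\le\mathbb P(|q|>10)\le\frac1{100}$. This proves (2.4). ∎
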